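# Secure Consensus Estimation with Measurement-Residue Detectors: Sharp Lower Bounds on the Number of Encoded Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Polycarpou, Yang, Li and Tang proposed protecting a consensus filter against false data injection by encoding only some channels, selected by a local rule. This article determines how far that selection can be improved when sensors test only their measurement residues and encoded channels cannot be altered. Suppose that the $n\times n$ plant matrix is invertible, and that each of the $N$ sensors has rank at most $m<n/2$ and at least $d$ in-neighbors. We prove that at least $dN(n-2m)/(n+(d-1)m)$ channels must be encoded. For $d\ge2$ and integer $n/m\ge4$, explicit $d$-regular directed networks attain this bound up to an additive term independent of $N$, for generic plants and sensors and a consensus gain close to $1/d$. Hence, on $d$-regular networks with generic parameters and integer $n/m\ge3$, a successful run of the local rule can be improved by a factor of at most $2+1/d$, which is best possible for $d\ge 2$. For arbitrary networks and attacks with bounded residues, we give a polynomial-time allocation within a factor $\ln N+3\ln n+3$ of the optimum. The factor $(1-\eta)\ln N$ is NP-hard to achieve for every fixed $\eta\in(0,1)$, even for a stable scalar plant.

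**Key words:** False data injection attack; distributed estimation; partial channel coding; lower bound; hardness of approximation.

## 1 Introduction

An adversary who alters the data in a cyber-physical system may cause an unbounded estimation error without raising an alarm [11]. Such attacks are governed by the left invertibility and the invariant zeros of the map from injected signals to residues [3,16,17]. Coding the transmitted data is one countermeasure [9]. Since protection has a cost, much work concerns where to place it, including the choice of encrypted meters [1], protected sensor channels [4], general security measures [10], and monitor nodes [13].

In a consensus filter [14,19], sensors exchange state estimates, and every channel is a possible point of attack. Zhou et al. [20] studied attacks on all channels and proposed a watermarking defense. Huang et al. [5] let each sensor test both its own estimate and the received estimates against its measurement, and they proposed encoding only part of the network. Their allocation procedure [5, Algorithm 1], called the *local rule* below, encodes a smallest sufficient set of outgoing channels at each vulnerable sensor. Its stated complexity is exponential in the degree, and it may stop without an answer. No comparison with the global optimum is given there, and we know of no lower bound on that optimum.

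A global allocation can do something that the local rule does not exploit. If all incoming channels of a sensor are encoded, the attacker cannot correct that sensor's estimate, so its later residues also test the data it has received. We quantify the value of this effect. The contributions are as follows.

1) For invertible plants, sensors of rank at most $m<n/2$ and in-degrees at least $d$, we prove a lower bound valid for every code and every deterministic time-varying allocation (**Theorem 1**). On $d$-regular graphs, the required fraction of channels tends to one as $n/m$ grows. For generic parameters and integer $n/m\ge3$, the same argument determines the optimum within a factor of three on every balanced graph (**Corollary 1**).

2) For $d\ge2$ and integer $n/m\ge4$, we construct regular networks that asymptotically attain the bound, for generic parameters and a consensus gain near $1/d$ (**Theorem 2**). This gives the exact worst-case loss of the local rule in that setting (**Corollary 2**).

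3) For fixed $n$ and attacks with bounded residues, we show that the best polynomial-time approximation factor is $(1+o(1))\ln N$, unless P = NP (**Theorems 3 and 4**).

The closest complexity results concern actuator and sensor selection. Olshevsky [15] proved logarithmic hardness and a greedy guarantee for minimal controllability. Kahl et al. [6] used a greedy method for structural invertibility, and Moothedath et al. [12] combined a rank stage with a covering stage for structured systems. Our algorithm follows this line of work. Our hardness proof needs a different construction, because the plant is one fixed scalar and the instance must be stored in an unweighted communication graph.

Section 2 describes the model. Section 3 proves the lower bound and its sharpness, and Section 4 treats the computation of allocations. Sections 5 and 6 contain examples and conclusions.

*Notations:* $\mathrm{null}(X)$ is the null space of $X$, $\otimes$ is the Kronecker product, and $|\mathcal S|$ is the cardinality of $\mathcal S$. Real subspaces are complexified when needed. A directed graph is *balanced* if each node has equal in- and out-degree, and *$d$-regular* if all these degrees equal $d$. A property holds for *generic parameters* if it holds outside the zero set of a nonzero polynomial in the entries of $A\in\mathbb R^{n\times n}$ and $C_1,\dots,C_N\in\mathbb R^{m\times n}$.

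## 2 System Description

We use the process, estimator and residues of [5].

### 2.1 Process Model

The process and the measurement of sensor $i$ are

$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),$$

where $x(k)\in\mathbb R^n$, and $w$ and the $v_i$ are independent zero-mean i.i.d. Gaussian noises. The $N\ge2$ sensors communicate over a simple directed graph $(\mathcal V,\mathcal E)$. The channel $(i,j)\in\mathcal E$ carries data from $j$ to $i$. Sensor $i$ has in-neighbor set $\mathcal N_i$ and in-degree $d_i$.

### 2.2 Distributed Estimator

With $\tilde x_{ij}(k)$ denoting the estimate received from $j$, sensor $i$ computes

$$\hat x_i(k+1)=A\hat x_i(k)+K_i[y_i(k)-C_i\hat x_i(k)]-\varepsilon A\sum_{j\in\mathcal N_i}[\hat x_i(k)-\tilde x_{ij}(k)],$$

where $0<\varepsilon<1/\max_i d_i$. Define $W$ by $W_{ii}=1-\varepsilon d_i$, $W_{ij}=\varepsilon$ for $j\in\mathcal N_i$, and $W_{ij}=0$ otherwise. Two assumptions are in force throughout.

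**Assumption 1.** The graph is strongly connected.

**Assumption 2.** The matrix $F=W\otimes A-\mathrm{diag}(K_iC_i)$ is Schur stable.

Assumption 2 says that the unattacked filter is stable. It can always be met if $A$ is stable, for instance with $K_i=0$.

### 2.3 False Data Detector

Sensor $i$ tests the measurement residues

$$z_i(k)=y_i(k)-C_i\hat x_i(k),\qquad z_{ij}(k)=y_i(k)-C_i\tilde x_{ij}(k),\quad j\in\mathcal N_i.$$

This is the setting for which the local rule is stated. A further test on the full difference $\hat x_i-\tilde x_{ij}$ is also studied in [5]. Our results do not apply to networks that use that test.

### 2.4 Attack Model

An *allocation* is a set $\mathcal S\subseteq\mathcal E$ of encoded channels. The attacker knows the system and $\mathcal S$. It adds an arbitrary signal $a_{ij}(k)$ to each channel outside $\mathcal S$, while $a_{ij}\equiv0$ on $\mathcal S$. A sensor is *sealed* if all its incoming channels are encoded, and $\mathcal Z$ denotes the set of sealed sensors.

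Let $\Delta_i(k)$ be the attacked estimate minus the nominal one, and put $\Delta_{ij}=\Delta_j+a_{ij}$. Then

$$\Delta_i(k+1)=A\Big[W_{ii}\Delta_i(k)+\varepsilon\sum_{j\in\mathcal N_i}\Delta_{ij}(k)\Big]-K_iC_i\Delta_i(k),\qquad \Delta_i(0)=0.\tag{1}$$

Let $\Delta$ stack the $\Delta_i$, and let $\rho$ stack all $C_i\Delta_i$ and $C_i\Delta_{ij}$. The attack changes the residues by $-\rho$.

**Definition 1.** An allocation is *secure* if every attack with $\sup_k\mathbb E\|\rho(k)\|<\infty$ has $\sup_k\mathbb E\|\Delta(k)\|<\infty$. It is *weakly secure* if every attack with $\rho\equiv0$ has $\Delta\equiv0$. The minimum sizes of such allocations are $\kappa$ and $\kappa_0$, respectively.

These notions correspond to the two kinds of vulnerability in [17]. In [5, Definition 1], an attack must preserve the law of every residue while the error diverges. Such an attack has bounded $\mathbb E\|\rho(k)\|$. Together with Lemma 1 below, this shows that the optimum in the sense of [5] lies between $\kappa_0$ and $\kappa$.

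**Remark 1.** As in [5, Section 4.3], encoded channels are treated as impossible to alter. The attacks behind Theorem 1 leave them untouched, so that bound holds for any code. Our upper bounds require a code that does ensure integrity, such as message authentication. Secrecy alone need not suffice [7].

### 2.5 Problems of Interest

1) How many channels must any secure allocation contain?
2) How much can a global allocation save over the local rule?
3) How close to the optimum can an efficient algorithm come?

## 3 Security Analysis

Let $U_i=\mathrm{null}(C_i)\cap A\,\mathrm{null}(C_i)$. The vulnerability condition of [5, Theorem 1] is $U_i\ne\{0\}$. A *mode* of $\mathcal S$ at $\zeta\in\mathbb C$ is a nonzero vector $\delta=(\delta_1,\dots,\delta_N)\in\mathbb C^{nN}$ satisfying

$$\delta_i\in U_i\qquad(i\in\mathcal V),\tag{2}$$

$$C_i\delta_j=0\qquad((i,j)\in\mathcal S),\tag{3}$$

$$\zeta\delta_i=A\sum_jW_{ij}\delta_j\qquad(i\in\mathcal Z).\tag{4}$$

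Choose $T_i$ with $\mathrm{null}(T_i)=A\,\mathrm{null}(C_i)$, so that (2) reads $C_i\delta_i=0$, $T_i\delta_i=0$. Then (2)–(4) take the form $P_{\mathcal S}(\zeta)\delta=0$, where $P_{\mathcal S}$ is a real polynomial matrix of degree at most one. The next lemma specializes the classical tests for left invertibility and strong detectability [3,16,17].

**Lemma 1.**

*1) $\mathcal S$ is weakly secure if and only if there is some $\zeta$ at which it has no mode. Otherwise, a deterministic attack achieves $\rho\equiv0$ and $\|\Delta(k)\|\to\infty$.*

*2) $\mathcal S$ is secure if and only if it has no mode with $|\zeta|\ge1$. Otherwise, deterministic attacks make $\Delta$ unbounded with $\sum_k\|\rho(k)\|^2$ arbitrarily small.*

**Proof.** See Appendix A. ∎

In particular, $\kappa_0\le\kappa$, and neither number depends on the stabilizing gains $K_i$.

### 3.1 A lower bound for all allocations

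For integers $d\ge1$ and $1\le m<n/2$, define

$$\varphi=\frac{n-2m}{n+(d-1)m}.$$

**Theorem 1.** *Suppose that $A$ is invertible, and that $\mathrm{rank}(C_i)\le m<n/2$ and $d_i\ge d$ for all $i$.*

*1) Every weakly secure allocation satisfies*

$$(n-m)(N-|\mathcal Z|)\le m(N+|\mathcal S|).\tag{5}$$

*Consequently, $\kappa\ge\kappa_0\ge\varphi dN$.*

*2) Let the allocation $\mathcal S(k)$ and the gains $K_i(k)$ and $\varepsilon(k)>0$ follow any deterministic schedule known to the attacker. If*

$$\liminf_{T\to\infty}\frac1T\sum_{k<T}|\mathcal S(k)|<\varphi dN,$$

*then some attack has $\rho\equiv0$ and unbounded $\Delta$.*

**Proof.** We count inputs and outputs, as in the classical obstruction to left invertibility. Consider a window $k_0\le k<k_1$ with $\Delta(k_0)=0$. At each time $k$ and each unsealed sensor $i$, select one unencoded incoming channel. Set $\Delta_{ij}(k)=u_i(k)\in\mathrm{null}(C_i)$ on it, and set $\Delta_{ij}(k)=0$ on the other unencoded channels. The attacker realizes these values with $a_{ij}=\Delta_{ij}-\Delta_j$. The residues of all unencoded channels are then unchanged, and $\Delta$ depends linearly on $u$.

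Impose $C_i\Delta_i(k)=0$ for every $i$ and $C_i\Delta_j(k)=0$ for every $(i,j)\in\mathcal S(k)$ throughout the window. Also impose $\Delta(k_1)=0$. The number of unknowns minus the rank of these homogeneous equations is at least

$$\sum_{k=k_0}^{k_1-1}\gamma(k)-nN,\qquad \gamma(k)=(n-m)(N-|\mathcal Z(k)|)-m(N+|\mathcal S(k)|).\tag{6}$$

If this number is positive, there is a solution $u\neq0$. At the first time $k$ with some $u_i(k)\ne0$, we have $\Delta(k)=0$ and $\Delta_i(k+1)=\varepsilon(k)Au_i(k)\ne0$. The attack therefore moves the estimates and returns them to their nominal values without changing any residue.

For a fixed allocation violating (5), the number in (6) is positive on a long window. This proves (5). Since $d|\mathcal Z(k)|\le|\mathcal S(k)|$, we also have

$$\gamma(k)\ge\frac{n+(d-1)m}{d}\,\big(\varphi dN-|\mathcal S(k)|\big),$$

which completes part 1). Under the hypothesis of part 2), this inequality shows that for every $k_0$, some $k_1$ makes the number in (6) positive. Concatenating the resulting attacks with sufficiently fast growing amplitudes makes $\Delta$ unbounded. ∎

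A $d$-regular graph has $dN$ channels, so $\varphi$ bounds the fraction that must be encoded. The proof uses only that the filter is linear and that each received estimate enters through an invertible matrix. Replacing $\varepsilon A$ by other invertible coupling matrices therefore does not help.

### 3.2 Networks that attain the bound

In this subsection, $n=rm$ with an integer $r\ge3$, so $\varphi=(r-2)/(d+r-1)$. For invertible $A$, condition (2) means $C_iA^{-1}\delta_i=C_i\delta_i=0$.

**Lemma 2.** *Let $q,p\ge0$ satisfy $2+2q+p=r$, and let $t_1,\dots,t_p$ be nonnegative integers. For generic $A$ and generic $m\times n$ matrices $D_0,\dots,D_q,D'_1,\dots,D'_p$, the $n\times n$ matrix with block rows*

$$D_tA^{t-1},\quad D_tA^t\quad(0\le t\le q),\qquad D'_lA^{t_l}\quad(1\le l\le p)$$

*is invertible.*

**Proof.** The determinant is a rational function, so one nonzero value suffices. Let $E_0,\dots,E_{r-1}$ be the consecutive $m$-row blocks of $I_n$, with indices taken modulo $r$. Define $A$ by $E_bA=E_{b+1}$, and take $D_t=E_{t+1}$ and $D'_l=E_{2q+1+l-t_l}$. The block rows are then $E_0,\dots,E_{r-1}$. ∎

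**Corollary 1.** *Fix a balanced graph with minimum degree $d$ and a consensus gain $\varepsilon$. Let $n=rm$ with an integer $r\ge3$, and put $\Phi=\sum_i\min\{d_i,r-2\}$. For generic parameters,*

$$\frac{\Phi}{2+1/d}\le\kappa_0\le\kappa\le\Phi.$$

**Proof.** For a weakly secure allocation, (5) gives $(r-2)(N-|\mathcal Z|)\le|\mathcal S|+|\mathcal Z|$. Hence

$$\Phi\le\sum_{i\in\mathcal Z}d_i+(r-2)(N-|\mathcal Z|)\le2|\mathcal S|+|\mathcal S|/d.$$

For the upper bound, seal the sensors with $d_i<r-2$, and encode $r-2$ outgoing channels at every other sensor. This uses at most $\Phi$ channels. Let $\delta$ satisfy (2)–(4) with $|\zeta|\ge1$. Lemma 2 with $q=0$ gives $\delta_i=0$ whenever $d_i\ge r-2$. The remaining part $\delta'$ satisfies $\zeta\delta'=(W'\otimes A)\delta'$, where $W'$ is a principal submatrix of $W$.

Generically, $A$ has distinct nonzero eigenvalues $\lambda_l$ with eigenvectors $e_l$, and $C_ie_l\ne0$ for all $i,l$. Also generically, no ratio of two distinct $\lambda_l$ equals a ratio of nonzero eigenvalues of $W'$. Write $\delta'=\sum_l\xi_l\otimes e_l$. If $\xi_l\ne0$, then $\zeta/\lambda_l$ is an eigenvalue of $W'$, so at most one term is nonzero. The equations $C_i\delta_i=0$ force that term to vanish too. Lemma 1 gives security. ∎

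We next show that the constant $\varphi$ cannot be increased. The construction has to make almost every equation counted in Theorem 1 independent, even though each $C_i$ occurs in several of them.

**Theorem 2.** *Let $d\ge2$, and let $n=rm$ with an integer $r\ge4$. There are strongly connected $d$-regular graphs with arbitrarily large $N$, each with an allocation satisfying*

$$|\mathcal S|\le\varphi dN+d^3r^2,$$

*such that the following holds for generic parameters. The allocation is weakly secure for every $\varepsilon\in(0,1/d)$. It is secure for every $\varepsilon\in(\varepsilon_0,1/d)$, where $\varepsilon_0<1/d$ depends on the network and its parameters.*

**Proof.** *Step 1: Layers.* Write $r-2=q_0+\dots+q_d$, where each $q_b$ is the floor or the ceiling of $(r-2)/(d+1)$. Put $p_b=r-2-2q_b$. Then

$$0\le p_b\le d+(d-1)q_b.\tag{7}$$

The left inequality holds because $\lceil x/3\rceil\le x/2$ for integers $x\ge2$. The right one follows from $(d+1)q_b\ge r-2-d$.

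A *layer* consists of $d+1$ disjoint directed paths. Path $b$ has a *root* followed by $q_b$ *inner nodes*. Thus a layer has $d+r-1$ nodes, of which $r-2$ are inner. Arrange $\Lambda>d(d+1)$ layers in cyclic order.

Join each layer to the next as follows. List the inner nodes of the next layer twice in the same order, and cut this list into consecutive blocks of lengths $2q_0,\dots,2q_d$. Since $2q_b\le r-2$, no block repeats a node, so each inner node lies in exactly two blocks. Path $b$ sends one *cross channel* to each of the $p_b$ inner nodes outside block $b$. Every inner node now has in-degree $1+(d-1)=d$. Besides its own $q_b$ channels, path $b$ has room for $d(q_b+1)-q_b$ outgoing channels. By (7), the senders can be chosen so that no out-degree exceeds $d$.

Each layer still lacks

$$d(d+r-1)-d(r-2)=d(d+1)$$

outgoing channels, and its roots lack $d(d+1)$ incoming channels. Number both kinds of vacancies from $1$ to $d(d+1)$. Join outgoing vacancy $h$ of layer $\ell$ to incoming vacancy $h$ of layer $\ell+h$ modulo $\Lambda$. These *root channels* have distinct nonzero offsets and end at roots. The graph is therefore simple and $d$-regular.

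*Step 2: Breaking the cyclic dependence.* For each of the $(d-1)(r-2)$ cross channels from layer $\Lambda$ to layer $1$, add a separate *buffer*. Its nodes are the pairs $[t,b]$ with $0\le t<r$ and $0\le b\le d$, and $t$ is called the level. Node $[t,b]$ receives from $[(t-1)\bmod r,b']$ for all $b'\ne b$.

Suppose that the cross channel runs from $j$ to $s$. Delete it, and delete the buffer channel from $[r-1,1]$ to $[0,0]$. Add channels from $j$ to $[0,0]$ and from $[r-1,1]$ to $s$, and call these cross channels as well. All degrees remain $d$.

*Step 3: Connectivity and allocation.* Every weakly connected component contains a root. If there are two components, take a root channel from each and exchange their senders. In a balanced graph every channel lies on a directed cycle, so this merges the components. Repeating the exchange gives a weakly connected balanced graph, which is strongly connected.

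Let $\mathcal S$ consist of all path channels, all cross channels, and all channels into buffer levels $1,\dots,r-1$. This seals the inner nodes and those buffer levels. Exactly $\Lambda d(r-2)\le\varphi dN$ encoded channels enter the layers. The buffers have $(d^2-1)r(r-2)$ nodes in total, so at most $d^3r^2$ channels enter them. This proves the size bound.

*Step 4: Absence of modes.* Put $\alpha=1-\varepsilon d$. For $\zeta\ne0$ and small $|\alpha/\zeta|$, define

$$G=\big(I_n-(\alpha/\zeta)A\big)^{-1}A.$$

Then $G\to A$ as $\alpha/\zeta\to0$. Let $\delta$ satisfy (2)–(4). At a sealed sensor, (4) becomes

$$\delta_i=(\varepsilon/\zeta)\,G\sum_{j\in\mathcal N_i}\delta_j.\tag{8}$$

Consider a buffer, and let $\delta^{(t)}$ stack the vectors at level $t$. Let $\Omega=\mathbf1\mathbf1^T-I_{d+1}$, which is invertible because its eigenvalues are $d$ and $-1$. By (8), $\delta^{(t)}=(\varepsilon/\zeta)^t(\Omega\otimes G)^t\delta^{(0)}$. Condition (2) gives the square system

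$$\mathrm{diag}_b(C_{[t,b]})\,(\Omega\otimes G)^t\,\delta^{(0)}=0,\qquad 0\le t<r.\tag{9}$$

For $G=I_n$ and $C_{[t,b]}=E_t$, its block rows are $\Omega^t\otimes E_t$, and it is nonsingular. Thus (9) is nonsingular at $G=A$ for generic parameters.

Now consider a path $s_0,\dots,s_q$, and suppose that $\delta$ vanishes at the senders of all cross channels entering it. By (8), $\delta_{s_t}=(\varepsilon/\zeta)^tG^t\delta_{s_0}$. The path sends cross channels to $r-2-2q$ distinct nodes $j$ outside it. Let $s_{t(j)}$ be the node sending to $j$. By (2) and (3), $\delta_{s_0}$ is annihilated by the block rows

$$C_{s_0}A^{-1},\quad C_{s_0},\qquad C_{s_t}G^{t-1},\quad C_{s_t}G^t\quad(1\le t\le q),\qquad C_jG^{t(j)}.\tag{10}$$

At $G=A$, this matrix is generically invertible by Lemma 2.

There are finitely many matrices (9) and (10). For generic parameters, continuity gives $\alpha_0>0$ such that all of them are invertible whenever $|\alpha/\zeta|<\alpha_0$. For such $\zeta$, (9) forces $\delta=0$ on every buffer. Then (10) forces $\delta=0$ on layer $1$, next on layer $2$, and so on through layer $\Lambda$.

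For any $\varepsilon$, this excludes modes at large $|\zeta|$. If $1-\varepsilon d<\alpha_0$, it excludes all modes with $|\zeta|\ge1$. Lemma 1 gives both conclusions. ∎

In our notation, the local rule selects at each sensor $i$ a smallest set of out-neighbors $s$ such that $U_i\cap\bigcap_s\mathrm{null}(C_s)=\{0\}$. It encodes the channels to these neighbors, and stops if no such set exists.

**Corollary 2.** *Consider $d$-regular graphs with generic parameters, where $n=rm$ and $r\ge3$ is an integer. If $r>d+2$, the local rule returns no allocation. If $r\le d+2$, it encodes exactly $(r-2)N$ channels, and*

$$(r-2)N\le\Big(1+\frac{r-1}{d}\Big)\kappa_0\le\Big(2+\frac1d\Big)\kappa_0.$$

*For $4\le r\le d+2$, no factor smaller than $1+(r-1)/d$ is valid for all such graphs and consensus gains, even with $\kappa$ in place of $\kappa_0$.*

**Proof.** We have $\dim U_i\ge(r-2)m$, and each selected neighbor lowers this dimension by at most $m$. Thus $r-2$ neighbors are necessary. They are sufficient by Lemma 2 with $q=0$. The inequality follows from Theorem 1. For sharpness, apply Theorem 2 with a generic stable $A$ and let $N\to\infty$. ∎

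The lower bounds in this section concern $\kappa_0$, and the matching allocations are secure. They therefore also apply to the security notion of [5].

## 4 Allocation Strategy of Encoded Channels

We now allow arbitrary graphs and rational parameters.

### 4.1 A lower bound for efficient algorithms

A set cover instance consists of sets $X_1,\dots,X_M$ with union $\{1,\dots,\nu\}$. Let $\tau$ be the size of a smallest cover, and put $s=\nu+M$. For each fixed $\eta\in(0,1)$, it is NP-hard to approximate set cover within $1-\eta$ times the natural logarithm of the instance size [2, Corollary 1.5], and hence within $(1-\eta)\ln s$.

**Theorem 3.** *Fix $\eta\in(0,1)$ and suppose that P ≠ NP.*

*1) Fix a rational $\lambda$ with $0<|\lambda|<1$. No polynomial-time algorithm returns a secure allocation of size at most $(1-\eta)\kappa\ln N$ for all large $N$, even if $n=1$, $A=\lambda$ and $C_i\in\{0,1\}$.*

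*2) If $n$ is part of the input, no polynomial-time algorithm returns a weakly secure allocation of size at most $(1-\eta)\kappa\ln n$ for all large $n$.*

**Proof.** 1) We give each element of a set cover instance its own unstable zero. Instances of bounded size can be solved exactly, so assume that $s$ is large. Put

$$D=\lceil s\ln^2s\rceil,\qquad \varepsilon=\frac1{2D},\qquad c_e=\lceil4D/|\lambda|\rceil+e\quad(1\le e\le\nu).$$

Write all $c_e$ with the same number $T=O(\ln s)$ of binary digits, most significant first. The network has the following nodes.

- There are $D$ *anchors* on a directed cycle. They have $C_i=1$, and all other nodes have $C_i=0$.
- Each element $e$ has a *source* $b_{e,0}$, which receives from all anchors.
- Each $e$ has *relays* $b_{e,t}$ and $g'_{e,t}$ for $1\le t<T$, and $g_{e,t}$ for $1\le t\le T$. Relay $b_{e,t}$ receives from $b_{e,t-1}$. Relays $g_{e,t}$ and $g'_{e,t}$ receive from both $g_{e,t-1}$ and $g'_{e,t-1}$ if $t\ge2$. They also receive from $b_{e,t-1}$ if digit $t$ of $c_e$ is one. Channels from anchors bring every relay's in-degree to three.
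- Each $e$ has a *check node* $h_e$, which receives from $b_{e,T-1}$ and $g_{e,T}$.
- Each $X_l$ has a *set node* $f_l$, which receives from the sources of its elements and from $D-|X_l|$ anchors.

Finally, the first anchor receives from all check nodes and set nodes. The graph is strongly connected, its maximum in-degree is $D$, and $N=D+O(s\ln s)$. Thus $\ln N=(1+o(1))\ln s$. Condition (2) says exactly that $\delta$ vanishes at the anchors.

For $|\zeta|\ge1$, put $\omega=\lambda\varepsilon/[\zeta-\lambda(1-3\varepsilon)]$, which is finite and nonzero. At a relay, (4) says that its value is $\omega$ times the sum of the values of its in-neighbors. Let $\xi_e$ be the value at source $e$. If (4) holds at all relays, the value at $b_{e,t}$ is $\omega^t\xi_e$. By induction, the value at $g_{e,t}$ and $g'_{e,t}$ is $\omega^t\xi_e$ times the integer formed by the first $t$ digits of $c_e$. The two values entering $h_e$ therefore sum to

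$$\omega^{T-1}(1+c_e\omega)\,\xi_e.\tag{11}$$

The factor $1+c_e\omega$ vanishes exactly at

$$\zeta_e=\lambda(1-3\varepsilon)-\lambda\varepsilon c_e.$$

These numbers are distinct, and $|\zeta_e|\ge2-|\lambda|>1$.

*From a cover to an allocation.* Seal all relays, all check nodes, and the set nodes of an optimal cover. Also encode the channels from all check nodes and set nodes to the first anchor. This uses at most $D\tau+9\nu T+3\nu+M\le D(\tau+1)$ channels.

Let $\delta$ satisfy (2)–(4) with $|\zeta|\ge1$. By (3), it vanishes at all check nodes and set nodes. Equation (4) at $h_e$ makes (11) zero, so $\xi_e=0$ unless $\zeta=\zeta_e$. Hence at most one source has a nonzero value. Equation (4) at a sealed set node covering that element makes this value zero too. All relay values then vanish, so $\delta=0$. By Lemma 1, $\kappa\le D(\tau+1)$.

*From an allocation to a cover.* Let $\mathcal S$ be secure. Suppose that, for some $e$, neither source $e$ nor any $f_l$ with $e\in X_l$ is sealed. Take $\zeta=\zeta_e$ and $\xi_e=1$. Give the relays of $e$ the values computed above, and give every other node the value zero. Conditions (2) and (3) hold because the anchors and their in-neighbors have value zero. By (11), equation (4) holds everywhere except at source $e$ and the nodes $f_l$ with $e\in X_l$. None of these is sealed, so this is a mode, contradicting Lemma 1.

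The sealed set nodes, together with one set containing $e$ for each sealed source $e$, therefore form a cover. Sources and set nodes have in-degree $D$, so this cover has at most $|\mathcal S|/D$ members.

An algorithm as in the statement would thus produce a cover of size at most $(1-\eta)(1+o(1))(\tau+1)\ln s$. For $\tau\ge4/\eta$ and large $s$, this is at most $(1-\eta/2)\tau\ln s$. If $\tau<4/\eta$, enumeration finds an optimal cover in polynomial time. This contradicts [2].

2) Take $n=2\nu$, the complete graph on $\{0,\dots,M\}$, and

$$A=\frac12\begin{pmatrix}0&I_\nu\\ I_\nu&0\end{pmatrix}.$$

Let $C_0=0$. For $l\ge1$, let $C_l$ select the coordinates $1,\dots,\nu$ and $\nu+e$ for $e\in X_l$. Then $U_0=\mathbb R^n$ and $U_l=\{0\}$ for $l\ge1$. Encoding the channels from node $0$ to the members of a cover is secure, so $\kappa\le\tau$.

An allocation with fewer than $M$ channels seals no node. It is then weakly secure only if the receivers of the encoded channels leaving node $0$ form a cover. If $|\mathcal S|\ge M$, take all sets as the cover. Every weakly secure allocation thus yields a cover of size at most $|\mathcal S|$. Since $\ln n\le\ln s+\ln2$, and instances with bounded $\nu$ can be solved exactly, the claim follows from [2]. ∎

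**Remark 2.** Zero measurement matrices are not essential in part 1). Take $A=\mathrm{diag}(\lambda,\lambda/2)$, with $C_i=[1,1]$ at the anchors and $C_i=[0,1]$ elsewhere. Then (2)–(4) reduce to the same scalar equations. Part 1) concerns security as in Definition 1. Part 2) also covers weak security and the notion of [5].

### 4.2 A matching allocation algorithm

We use the following theorem of Wolsey.

**Lemma 3** ([18]). *Let $\psi$ be an integer-valued, nondecreasing submodular function on subsets of a finite set of items with positive costs. Suppose that $\psi(\emptyset)=0$ and that every singleton has value at most $t$, where $t\ge1$. Repeatedly add the item with the largest increase of $\psi$ per unit cost, until $\psi$ reaches its maximum. The resulting cost is at most $1+\ln t$ times the least cost of reaching that maximum.*

Equation (4) appears only after all incoming channels of a sensor are encoded. To obtain submodular functions, we therefore use two kinds of items. A *channel item* encodes one channel and costs $1$. A *node item* encodes all incoming channels of sensor $i$ and costs $d_i$.

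**Algorithm 1: Two-stage allocation**

1. Start with the rows (2). Let each channel item supply its rows (3), and each node item its rows (4). For a family $\mathcal X$ of items, let $\psi_1(\mathcal X)$ be the resulting increase in rank over $\mathbb Q(\zeta)$. Run the greedy rule for $\psi_1$, and let $\mathcal S_1$ be the set of channels encoded.
2. Start with $P_{\mathcal S_1}$. Now let each node item also supply the rows (3) of its incoming channels. Let $Q_{\mathcal X}$ be $P_{\mathcal S_1}$ with the rows of $\mathcal X$ appended, and put
$$\chi(\mathcal X)=\sum_{|\zeta|\ge1}\dim\mathrm{null}\big(Q_{\mathcal X}(\zeta)\big).$$
Run the greedy rule for $\psi_2(\mathcal X)=\chi(\emptyset)-\chi(\mathcal X)$, and let $\mathcal S_2$ be the set of channels encoded.
3. Return $\mathcal S_1\cup\mathcal S_2$.

**Theorem 4.** *For rational $A$, $C_i$ and $\varepsilon$, Algorithm 1 runs in polynomial time. The allocation $\mathcal S_1$ is weakly secure, the allocation $\mathcal S_1\cup\mathcal S_2$ is secure, and*

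$$|\mathcal S_1|\le2(1+\ln n)\,\kappa_0,\qquad |\mathcal S_1\cup\mathcal S_2|\le(\ln N+3\ln n+3)\,\kappa.$$

**Proof.** The rank of a union of row blocks is a nondecreasing submodular function. If all items are selected, (2) and (4) imply $\zeta\delta=F\delta$. By Assumption 2, the full family therefore has full column rank for every $|\zeta|\ge1$.

Stage 1 thus ends with full column rank over $\mathbb Q(\zeta)$. All selected rows occur in $P_{\mathcal S_1}$, so $\mathcal S_1$ is weakly secure. The channels and sealed nodes of an optimal weakly secure allocation form a family of full rank and cost at most $2\kappa_0$. Each item has rank at most $n$, so Lemma 3 gives the first bound.

Choose a square submatrix of $P_{\mathcal S_1}$ of order $nN$ with nonzero determinant $p(\zeta)$. Then $\deg p\le nN$. The nullity of this submatrix at $\zeta$ is at most the multiplicity of $\zeta$ as a root of $p$. Hence only roots of $p$ contribute to $\chi$, and $\chi(\emptyset)\le nN$. The function $\psi_2$ is a sum of rank increments over these finitely many roots, so it satisfies Lemma 3 with $t=nN$.

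Stage 2 ends with $\chi=0$, so $\mathcal S_1\cup\mathcal S_2$ is secure. Represent an optimal secure allocation by the node items of its sealed sensors and the channel items of its other channels. This family costs exactly $\kappa$ and has $\chi=0$. Thus $|\mathcal S_2|\le(1+\ln(nN))\kappa$. Adding the two bounds proves the second inequality.

It remains to evaluate the functions in polynomial time. A rank over $\mathbb Q(\zeta)$ is the largest rank attained at $nN+1$ distinct integers. For $\chi$, factor $p$ over $\mathbb Q$ [8]. The nullity of $Q_{\mathcal X}$ is the same at all roots of an irreducible factor $\pi$, and linear algebra over $\mathbb Q[\zeta]/(\pi)$ computes it. Weight this nullity by the number of roots of $\pi$ with modulus at least one, which standard Sturm-sequence methods compute exactly in polynomial time. Each stage has at most $N+|\mathcal E|$ iterations. ∎

For fixed $n$, Theorems 3 and 4 agree in the leading term $\ln N$. Indeed, the scalar reduction extends to any fixed $n$ by taking $A=\lambda I_n$ and $C_i\in\{0,I_n\}$. Weak security admits a constant factor for fixed $n$, so the growth with $N$ is due to the unstable zeros.

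## 5 Examples

**Size of the bound.** Consider an invertible plant and scalar sensors on any $4$-regular graph. Theorem 1 requires encoding at least $4/9$ of the channels for $n=6$, at least $18/23$ for $n=20$, and at least $48/53$ for $n=50$. The simulation in [5] encodes only three channels in a network of 30 sensors, but it has $n=6$ and $m=5$. When $2m\ge n$, generic sensors have $U_i=\{0\}$ and need no protection.

**A network where half the channels suffice.** Take the complete graph on three sensors, any $\varepsilon\in(0,1/2)$, and

$$A=\mathrm{diag}(\tfrac12,\tfrac12,\tfrac14,\tfrac14),\quad C_1=[1,0,1,0],\quad C_2=[0,1,0,1],\quad C_3=[1,1,2,-1].$$

With $x,y$ ranging over scalars,

$$U_1=\{(0,x,0,y)\},\qquad U_2=\{(x,0,y,0)\},\qquad U_3=\{(x,-x,y,2y)\}.$$

On each $U_i$, the other two measurement rows are independent. The local rule therefore succeeds and encodes all six channels.

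Now take $\mathcal S=\{(2,1),(3,1),(3,2)\}$, which seals sensor 3. For $\delta_1=(0,x,0,y)$, condition (3) gives $x+y=x-y=0$, so $\delta_1=0$. For $\delta_2=(x,0,y,0)$ and $|\zeta|\ge1$, condition (4) gives $\delta_3=(gx,0,g'y,0)$ with $g,g'\ne0$. This vector lies in $U_3$ only if $x=y=0$. Hence $\mathcal S$ is secure. Theorem 1 gives $\kappa_0\ge12/5$, so three channels are optimal.

## 6 Conclusion

With measurement-residue detectors, an invertible plant and sensors of rank at most $m<n/2$, a $d$-regular network must encode at least the fraction $(n-2m)/(n+(d-1)m)$ of its channels. This fraction is asymptotically attained under the conditions of Theorem 2. For fixed $n$ and security as in Definition 1, the best efficient allocation factor on arbitrary networks is $(1+o(1))\ln N$, unless P = NP. It remains open whether the fraction is sharp on undirected graphs or for non-integer $n/m$.

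## Appendix A: Proof of Lemma 1

*Sufficiency.* Extend all signals by zero to $k<0$, and let $\sigma$ be the forward shift. We claim that $(P_{\mathcal S}(\sigma)\Delta)(k)$ is a fixed linear function of $\rho(k)$ and $\rho(k-1)$. This is immediate for the rows $C_i\Delta_i$ and the rows (3). By (1), the rows (4) equal $-K_iC_i\Delta_i(k)$. Finally, $T_iA$ vanishes on $\mathrm{null}(C_i)$, so $T_iA=T_i'C_i$ for some $T_i'$. Multiplying (1) by $T_i$ expresses $T_i\Delta_i(k)$ in terms of $\rho(k-1)$.

Suppose that $P_{\mathcal S}$ has full column rank somewhere, and let $p\ne0$ be the greatest common divisor of its minors of order $nN$. Adjugates and Bézout's identity give a polynomial matrix $Y$ with $YP_{\mathcal S}=pI$. Hence $p(\sigma)\Delta$ is a fixed linear combination of finitely many shifts of $\rho$. If $\rho\equiv0$, then $\Delta\equiv0$, because $\Delta$ vanishes at negative times. If there is no mode with $|\zeta|\ge1$, all roots of $p$ lie in the open unit disc. The recursion is then stable, so bounded $\mathbb E\|\rho(k)\|$ implies bounded $\mathbb E\|\Delta(k)\|$.

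*Necessity.* Write (1) and its output as

$$\Delta(k+1)=F\Delta(k)+Ba(k),\qquad \rho(k)=H\Delta(k)+Ja(k).$$

Fix real linear maps $\Gamma_i:U_i\to\mathrm{null}(C_i)$ with $A\Gamma_i\delta_i=\delta_i$. At each unsealed sensor $i$, fix one unencoded channel $(i,j_i)$. Given a solution $\delta$ of (2)–(4), set $\delta_{ij}=\delta_j$ on $\mathcal S$, set

$$\delta_{ij_i}=\varepsilon^{-1}(\zeta\Gamma_i\delta_i-W_{ii}\delta_i)-\sum_{j:(i,j)\in\mathcal S}\delta_j,$$

and set $\delta_{ij}=0$ on all other channels. Then $C_i\delta_{ij}=0$ on every channel, and $\zeta\delta_i=A(W_{ii}\delta_i+\varepsilon\sum_j\delta_{ij})$ at every sensor. The vector $\bar a$ with entries $\bar a_{ij}=\delta_{ij}-\delta_j$ vanishes on $\mathcal S$ and satisfies

$$\zeta\delta=F\delta+B\bar a,\qquad H\delta+J\bar a=0.\tag{12}$$

Suppose first that there is a mode at every $\zeta$. Then $P_{\mathcal S}$ has a nonzero real polynomial null vector $\delta(\zeta)$, and the corresponding $\bar a(\zeta)$ is also polynomial. Choose $T$ larger than both degrees. Let $\Delta^0(k)$ and $a^0(k)$ be their coefficients of $\zeta^{T-k}$. By (12), these form a trajectory that starts at zero and has $\rho\equiv0$. Choose $\beta>1$ with $\delta(\beta)\ne0$. The attack $a(k)=\sum_{t\ge0}\beta^ta^0(k-t)$ has $\rho\equiv0$ and $\Delta(k)=\beta^{k-T}\delta(\beta)$ for $k\ge T$. This proves part 1).

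Now suppose that there is a mode with $|\zeta|\ge1$. Take $a(k)=\theta_k\zeta^k\bar a$, where $\theta_k=1$ if $|\zeta|>1$ and $\theta_k=\ln(k+1)$ if $|\zeta|=1$. By (12), the difference $\tilde\Delta(k)=\Delta(k)-\theta_k\zeta^k\delta$ satisfies

$$\tilde\Delta(k+1)=F\tilde\Delta(k)-(\theta_{k+1}-\theta_k)\zeta^{k+1}\delta,\qquad \rho(k)=H\tilde\Delta(k).$$

The forcing term is square summable and $F$ is stable. Thus $\tilde\Delta$ and $\rho$ are square summable, while $\Delta$ is unbounded. The real or the imaginary part of $a$ is a real attack with the same properties. Scaling it makes $\sum_k\|\rho(k)\|^2$ arbitrarily small, which proves part 2). ∎
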